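# On estimating the endpoint of a distribution from dependent extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary sequence with exponentially decaying maximal correlations, whose marginal law satisfies $1-F(\theta-s)=cs^{k+1}\{1+O(s^\ell)\}$ with $k\ge0$. We show that dependence between successive extremes can raise the power of $n$ at which the endpoint $\theta$ is estimable. We assume that the joint tail of two successive values is regularly varying, with a remainder of a specified form, and that its angular law is smooth apart from finitely many atoms and power singularities. The minimax rate is found exactly whenever its exponent exceeds that for independent data, and up to a logarithmic factor otherwise. It can be faster than $n^{-1/2}$ when $k>1$, and faster than the rate of the sample maximum when $k<1$. A single estimator, using no knowledge of $k$, $\ell$ or the dependence, attains all these rates up to logarithmic factors.

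*Key words and phrases.* Adaptive estimation, angular measure, clusters of extremes, endpoint, minimax rate, stationary sequence.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ have a common distribution function $F$, about which we know only that

$$1-F(\theta-s)=cs^{\alpha}\{1+O(s^\ell)\}\quad\text{as } s\downarrow0,\qquad \alpha=k+1\ge 1. \tag{1}$$

Hall (1982) asked whether a growing number of extreme order statistics can locate $\theta$ better than a bounded number can. For independent data the answer changes at $k=1$. If $k>1$ and $\ell\le\alpha$, his estimator comes arbitrarily close to the rate $n^{-(1+\ell)/(\alpha+2\ell)}$. If $k<1$, the rate $n^{-1/\alpha}$ of the sample maximum cannot be improved. The benchmark is therefore $n^{-\rho_0}$, where

$$\rho_0=\max\Big\{\frac1\alpha,\ \frac{1+\ell}{\alpha+2\ell}\Big\}. \tag{2}$$

Many other estimators have been proposed since; see Smith (1987), Falk (1995), Hall and Wang (2005), Fraga Alves, Neves and Rosário (2017) and Wang, Peng, Qi and Xu (2019). For independent data under (1) alone, no estimator can improve on this exponent uniformly.

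Extremes are often taken from time series, where they arrive in clusters. The theory of Hsing (1991) and Drees (2000, 2003) shows that the usual tail estimators then keep their rates of convergence, typically with larger variances. Clustering is accordingly regarded as a loss of information; see the review by Bücher and Zhou (2021), and Carl, Padoan and Rizzelli (2025).

We shall show that clustering can instead reduce the attainable error by a power of $n$, even when the form of the dependence is unknown. The reason is geometric. If successive values are jointly regularly varying, then near $(\theta,\theta)$ the law of $(X_t,X_{t+1})$ is approximately homogeneous about that point. Any sharp feature of the scatter plot, such as an edge or a ridge, must therefore follow a ray from $(\theta,\theta)$. The ray can be located very accurately, and $\theta$ is read off where it meets the diagonal.

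Suppose that extremes cluster, and that the mass within a small angle $x$ of such a ray is of order $x^\kappa$, where $0\le\kappa<2$. Thus $\kappa=0$ for an atom of the angular law and $\kappa=1$ for a jump in its density. Under the conditions of Section 2, and if there is no sharper feature, the optimal exponent is

$$\max\Big\{\frac1\alpha,\ \frac{1+\ell}{\alpha+\kappa\ell}\Big\}. \tag{3}$$

The boundary beyond which the sample maximum can be beaten moves from $k=1$ to $k=\kappa-1$. Some values of the exponent follow.

| $(k,\ell)$ | independent data | jump | atom |
|---|---|---|---|
| $(1/2,\,1)$ | $2/3$ | $4/5$ | $4/3$ |
| $(2,\,1)$ | $2/5$ | $1/2$ | $2/3$ |
| $(2,\,3)$ | $4/9$ | $2/3$ | $4/3$ |

For $k=2$, independent data give only the exponent $1/2$ even in a smooth, fully specified location model.

Section 2 describes the model. In Section 3 we find the minimax rate for angular laws with atoms, poles, jumps, zeros and cusps, allowing also for asymptotic independence. We show there that no stationary dependence whatever can give an exponent above $(1+\ell)/\alpha$, and that every exponent between $\rho_0$ and this value occurs. In Section 4 we construct one estimator which attains all the rates up to logarithmic factors. When $\ell$ is known, the construction also gives confidence intervals whose length adapts to the dependence. All proofs are in Section 5.

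The closest precedents known to us concern other parameters. Davis and McCormick (1989), Davis and Resnick (1989) and Zhang and Smith (2004) use ratios of successive values to estimate the coefficients of specified autoregressive or moving maximum models very accurately. Here the target is a marginal parameter, and neither the margin nor the dependence is parametric. Our list of singularities is essentially that of Ibragimov and Has'minskii (1981), with atoms added. The lower bounds use two-point perturbations of a tail, as in Hall and Welsh (1984); see also Hall, Nussbaum and Stern (1997). Building estimators from tests is due to Le Cam (1973) and Birgé (1983). In Section 4 we compare square roots of interval counts, as Compton and Valiant (2025) do for a centre of symmetry, and we select the most regular acceptable model, in the spirit of Davies and Kovac (2001).

## 2. The joint tail and its singularities

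Let $(X_t)$ be stationary with upper endpoint $\theta$. Put

$$S_t=\theta-X_t,\qquad R_t=\tfrac12(S_t+S_{t+1}),\qquad W_t=\frac{S_{t+1}-S_t}{S_t+S_{t+1}}.$$

The observable quantities $M_t=\frac12(X_t+X_{t+1})$ and $Y_t=\frac12(X_t-X_{t+1})$ satisfy

$$R_t=\theta-M_t,\qquad Y_t=(\theta-M_t)W_t .$$

For an interval $I$, write $|I|$ for its length. Let $I^\varepsilon$ and $I_\varepsilon$ be the intervals obtained by moving both ends outwards, respectively inwards, by $\varepsilon$. The second may be empty.

Fix $k\ge0$, $\ell>0$, $\beta\ge\alpha$, $C\ge1$ and a probability law $H$ on $[-1,1]$. Let $\mathcal C=\mathcal C(k,\ell,\beta,H,C)$ be the class of stationary sequences which satisfy the following conditions for some real $\theta$ and some $c,c'\in[1/C,C]$.

**(A1)** The maximal correlation between $(X_j)_{j\le0}$ and $(X_j)_{j\ge t}$ is at most $Ce^{-t/C}$.

**(A2)** $|P(S_0\le s)/(cs^\alpha)-1|\le Cs^\ell$ for $0<s\le1/C$.

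**(A3)** For $0\le s'<s\le1/C$ and every bounded interval $I$, with $\varepsilon=Cs^\ell$ and $D=1-(s'/s)^\beta$,

$$(D-\varepsilon)H(I_\varepsilon)-\varepsilon|I^\varepsilon|\ \le\ \frac{P(s'<R_0\le s,\ W_0\in I)}{c's^\beta}\ \le\ (D+\varepsilon)H(I^\varepsilon)+\varepsilon|I^\varepsilon| .$$

With $\varepsilon=0$, condition (A3) says that near the endpoint the radius has a power law and the angle is independent of it, with law $H$. The case $\beta=\alpha$ is that of clustered extremes; compare Basrak and Segers (2009). The case $\beta>\alpha$ is asymptotic independence at lag one, in the sense of Ledford and Tawn (1996).

The remainder in (A3) permits three departures from exact homogeneity, each at the cost of increasing $C$:

- each $S_t$ may be multiplied by a factor $1+O(S_t^\ell)$;
- the law of $(S_0,S_1)$ may be reweighted by a factor $1+O(R_0^\ell)$;
- a component with planar density $O(R_0^{\beta+\ell-2})$ may be added.

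The first of these is the effect of changing the margin within (1) while keeping the copula. Continuity of $F$ is not required. Independent sequences with margin (1) satisfy (A3) with $\beta=2\alpha$. Note that (A3) is more restrictive than a uniform bound on the error in the joint distribution function, and our rates refer to this form of remainder.

We call $w\in(-1,1)\setminus\{0\}$ a *singular point* of $H$, with parameters $(\kappa,\lambda)$, in the following cases. In (b) and (c), $H$ has a density $f$ near $w$, and $x\downarrow0$.

- **(a) Atom.** $H\{w\}>0$. Put $\kappa=\lambda=0$.
- **(b) Pole, jump or zero.** $f(w\pm x)=\{a_\pm+o(1)\}x^{\kappa-1}$, where $0<\kappa<2$, $a_++a_->0$, and $a_+\ne a_-$ if $\kappa=1$. Put $\lambda=0$.
- **(c) Cusp.** $f(w\pm x)=a+\{a_\pm+o(1)\}x^\lambda$, where $a>0$, $0<\lambda<\frac12$ and $(a_+,a_-)\neq(0,0)$. Put $\kappa=1+2\lambda$.

The value $w=0$ is excluded because its ray is the diagonal itself. To each singular point we attach the exponent

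$$\rho(w)=\frac{1+\lambda+\ell}{(1+\lambda)\beta+\kappa\ell}. \tag{4}$$

We call $H$ *piecewise regular* if it is supported by a compact subset of $(-1,1)$ and there is a finite, possibly empty, set $\Sigma$ of singular points with two properties. First, on $\mathbb R\setminus\Sigma$ the law $H$ has a density $f$ whose square root is locally absolutely continuous, with a locally square integrable derivative. Second, at points of type (b) or (c),

$$(\sqrt f\,)'(w\pm x)=O(x^{(\kappa-3)/2}). \tag{5}$$

For such $H$ define

$$\rho=\max\big\{\rho_0,\ \max_{w\in\Sigma}\rho(w)\big\}. \tag{6}$$

As an example, let $T_t=\min(Z_t,A_{t-1}Z_{t-1})$, where all the $Z_t$ and $A_t$ are independent, $P(Z_t\le x)=x^\alpha$ on $[0,1]$, and the $A_t$ have a common law on a compact subset of $(1,\infty)$. Let $G$ be the distribution function of $T_t$, and put $X_t=F^{-1}\{1-G(T_t)\}$, where $F$ satisfies (1) with $\ell\le\alpha$. This is a one-dependent moving maximum sequence with margin $F$.

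Near the origin, the law of $(T_0,T_1)$ is that of $(Z_0,A_0Z_0)$ reweighted by $1+O(R^\alpha)$, plus a part with density $O(R^{2\alpha-2})$; here $R$ denotes the radius. Hence (A3) holds with $\beta=\alpha$, and $H$ is the law of $(A_0-1)/(A_0+1)$ under a weight proportional to $(1+A_0)^{-\alpha}$. A constant $A_0$ gives an atom, and a uniformly distributed $A_0$ gives jumps.

## 3. The case where $k$, $\ell$, $\beta$ and $H$ are known

We say that a rate $\delta_n$ is *attainable* over a class if, for some estimator $\tilde\theta$, the ratio $(\tilde\theta-\theta)/\delta_n$ is bounded in probability as $n\to\infty$, uniformly over the class. We call $\delta_n$ a *lower bound* if there is $\eta>0$ such that, for all large $n$ and every estimator $\tilde\theta$,

$$\sup P(|\tilde\theta-\theta|\ge\eta\delta_n)\ge\tfrac13,$$

the supremum being over the class. A rate with both properties is *optimal*.

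**THEOREM 1.** *Let $H$ be piecewise regular, and define $\rho$ by (6).*

*(i) The rate $n^{-\rho}$ is attainable over $\mathcal C$.*

*(ii) Suppose $C$ is sufficiently large. If $\rho>\rho_0$, then $n^{-\rho}$ is a lower bound, and so is optimal. If $\rho=\rho_0$, then $(n\log n)^{-\rho}$ is a lower bound. When $H$ has no cusps, these bounds already hold over a subclass in which the copula of the whole sequence is fixed and known.*

Take $\beta=\alpha$. A point of type (a) or (b) improves the exponent if and only if $k>\kappa-1$, which gives (3). In particular, an atom helps for every $k\ge0$ and a jump for every $k>0$. A cusp helps if and only if

$$\kappa<\alpha<2+(1-2\lambda)(1+\ell)/\lambda .$$

The upper restriction arises because the remainder in (A3) can partly disguise a displacement of the cusp.

A gain is also possible under asymptotic independence. For $k\ge1$, a point of type (a) or (b) helps whenever $\beta-\alpha<(2-\kappa)\ell$.

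Our next result gives the full range of the effect. Let $(U_t)$ be a stationary sequence with uniform margins and a known law. Let $\mathcal F(U)$ be the class of sequences $X_t=F^{-1}(U_t)$, where $F$ ranges over all laws satisfying (A2) with a fixed, sufficiently large $C$.

**THEOREM 2.**

*(i) For every such $(U_t)$, mixing or not, $n^{-(1+\ell)/\alpha}$ is a lower bound over $\mathcal F(U)$.*

*(ii) If $(U_t)$ satisfies (A1), then $n^{-\rho_0}$ is attainable. If the $U_t$ are independent, this rate is optimal for $k\ne1$, and $(n\log n)^{-1/2}$ is a lower bound for $k=1$.*

*(iii) For each $\rho$ with $\rho_0<\rho\le(1+\ell)/\alpha$, there is a finitely dependent $(U_t)$ for which $n^{-\rho}$ is optimal over $\mathcal F(U)$.*

Thus, among sequences satisfying (A1), independence gives the smallest exponent. When $\ell\le\alpha$, the moving maximum of Section 2 with a constant coefficient gives the largest exponent that any stationary sequence can.

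## 4. The case where $k$, $\ell$, $\beta$ and $H$ are unknown

We test each candidate endpoint $\theta'$ by asking whether the data look homogeneous about it. Put $L=\lceil\log n\rceil$ and $\mathbb G=e^{-L^2}\mathbb Z$. The candidates are the points of $\mathbb G$ within $e^{-\sqrt L}$ of the sample maximum. The scales are the numbers $s=2^{-j}$ in $[1/n,1]$. The *cells* of scale $s$ are the $L$ equal half-open intervals which partition $(s,2s]$.

For a candidate $\theta'$, a scale $s$, and intervals $J\subset(0,\infty)$ and $I$, define

$$N_i=\#\{t\le n: X_t\ge\theta'-2^{-i}s\},\qquad i=0,1,2,$$

$$N(J,I)=\#\{t<n:\ \theta'-M_t\in J,\ Y_t/(\theta'-M_t)\in I\}.$$

Write $N(J)=N(J,\mathbb R)$ and $\hat p(J,I)=N(J,I)/N(J)$.

Given a trial exponent $l>0$, let $\Theta_l$ be the set of candidates which pass two tests at every scale $s$, with tolerance $\omega=L^2s^l$. The first test concerns the margin, and requires

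$$\big|(N_0N_2)^{1/4}-N_1^{1/2}\big|\le\omega N_0^{1/2}+L^4. \tag{7}$$

The second requires the angles to have nearly the same law in all cells:

$$\hat p(J,I)^{1/2}\le\big\{(1+\omega)\hat p(J',I^\omega)+\omega|I^\omega|\big\}^{1/2}+L^4N_*^{-1/2}. \tag{8}$$

Here $J$ and $J'$ range over the pairs of cells with $N_*=\min\{N(J),N(J')\}>L^8$, and $I$ ranges over the closed intervals with ends in $\mathbb G\cap[-2,2]$.

Both tests are passed automatically when $\omega\ge1$. The sets $\Theta_l$ are finite, decrease as $l$ increases, and are nonempty for small $l$. So there is a smallest nonempty one. Our estimator $\hat\theta$ is its least element.

**THEOREM 3.** *Let $H$ be any probability law on $[-1,1]$. Let $\rho^*$ equal either $\rho_0$, or $\rho(w)$ for a singular point $w$ of $H$. There is a constant $B$ such that, with probability tending to one uniformly over $\mathcal C$, the set $\Theta_\ell$ contains a point of $\mathbb G$ nearest to $\theta$ and*

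$$\Theta_\ell\subset[\theta-L^Bn^{-\rho^*},\ \theta+L^Bn^{-\rho^*}].$$

*On the same event, $|\hat\theta-\theta|\le L^Bn^{-\rho^*}$.*

Hence $\hat\theta$ is within a power of $\log n$ of the minimax rate in every class covered by Theorem 1. If $\ell$ is known, the convex hull of $\Theta_\ell$, enlarged by $e^{-L^2}$, is a confidence interval whose coverage tends to one for every $H$. Its length has the optimal exponent for every piecewise regular $H$.

The gain carries over to estimation of $k$. Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the order statistics. For a given endpoint $\theta'$, the likelihood estimator of $1/\alpha$ in Hall (1982) is

$$\hat\nu(\theta')=\frac1r\sum_{j=1}^{r-1}\log\frac{\theta'-X_{(r)}}{\theta'-X_{(j)}} .$$

For independent data and $k>1$, his Theorem 6 shows that estimating $\theta$ as well multiplies the asymptotic variance by $k^2$. In the presence of a useful singularity, estimating $\theta$ costs nothing to first order.

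**THEOREM 4.** *Suppose the sequence belongs to $\mathcal C$, $k>1$, and $H$ has a singular point with $\rho(w)>\rho_0$. If $r\to\infty$ and $r=O(n^{2\ell/(\alpha+2\ell)})$, then $r^{1/2}\{\hat\nu(\hat\theta)-\hat\nu(\theta)\}\to0$ in probability.*

The construction in this section is intended to settle what is possible. Its logarithmic factors have not been optimized, and we make no claim about its behaviour in moderate samples. Nor do we determine the optimal rate for angular laws which are not piecewise regular, or under further assumptions on three or more successive values.

## 5. Proofs

The letter $K$ denotes a generic positive constant. Unless otherwise indicated, it and the constants implied by $O$ and $\asymp$ depend only on $k,\ell,\beta,H,C$ and the singular point in question. Write

$$p(J,I)=P\{Y_0/(\theta'-M_0)\in I\mid\theta'-M_0\in J\}.$$

**LEMMA 1.** *Assume (A1). Let $N$ count the indices $t$ for which $X_t$, or $(X_t,X_{t+1})$, falls in a given Borel set. Then $\operatorname{var}N\le K\,EN$, and for large $n$,*

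$$P\{|N^{1/2}-(EN)^{1/2}|>KL^3\}\le e^{-L^3/K}.$$

**PROOF.** The correlations between the indicators are summable, which gives the first assertion.

For the second, divide the indices into blocks of length $q=L^3$. A block count takes at most $q+1$ values. Its coefficient of absolute regularity with the earlier blocks of the same parity is therefore at most $q+1$ times the strong mixing coefficient, and the latter is bounded by the maximal correlation. By the coupling lemma of Berbee (1979), the counts in the odd blocks coincide with independent copies except with probability $n(q+1)Ce^{-(q-1)/C}$. The same holds for the even blocks.

Each block count lies in $[0,q]$, so its variance is at most $q$ times its mean. Bernstein's inequality gives $|N-EN|\le K\{q(EN)^{1/2}+q^2\}$ outside a further event of probability $4e^{-q}$. This implies the assertion. $\square$

The next lemma turns a singularity into a difference between the probabilities of two narrow strips.

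**LEMMA 2.** *Let $w$ be a singular point. There exist constants $b,d>0$ and $z_1,z_2$ with $|z_1-z_2|=1$, and a function $m=m(\tau)\asymp\tau^{\kappa-2\lambda}$, with the following property. Put $x_i=w+z_i\tau$, $\Delta=\theta'-\theta$ and $\varepsilon=C(3s)^\ell$. Fix $\Lambda\ge1$, and let $\tau$ and $s$ be sufficiently small, depending on $\Lambda$. Let $J=(y_1,y_2]\subset(s,2s]$, and let $I$ have centre $u$ and half-length within $b\tau^{1+\lambda}$ of $d\tau$. Suppose that (A3) holds and*

$$|\Delta|\le\Lambda\tau s,\qquad \varepsilon\le b\tau^{1+\lambda},\qquad \varepsilon\le\Lambda\tau|J|/s. \tag{9}$$

*Suppose also that, for $i=1$ or $i=2$,*

$$|uy/(y-\Delta)-x_i|\le b\tau\quad\text{for all } y\in J. \tag{10}$$

*Then $p(J,I)\ge(1+b\tau^\lambda)m$ if $i=1$, and $p(J,I)\le(1-b\tau^\lambda)m$ if $i=2$.*

**PROOF.** We first choose the constants so that, for small $\tau$, every interval $I'$ with centre within $4b\tau$ of $x_i$ and half-length within $4b\tau^{1+\lambda}$ of $d\tau$ satisfies

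$$H(I')\ge(1+2b\tau^\lambda)m\quad(i=1),\qquad H(I')\le(1-2b\tau^\lambda)m\quad(i=2). \tag{11}$$

For an atom take $z_1=0$, $z_2=1$, $d=\frac14$, $m=\frac12H\{w\}$ and $b$ small.

Otherwise, for $x>0$ let $\varphi(\pm x)$ equal $a_\pm x^{\kappa-1}$ in case (b) and $a_\pm x^\lambda$ in case (c). There are nonzero $z_1,z_2$ at unit distance with $\varphi(z_1)>\varphi(z_2)$. For a jump take the points $\pm\frac12$, and in the other cases take two points on a side whose coefficient is nonzero. For small $d$ and $b\le d$, the mass $H(I')$ equals

$$2d\tau^\kappa\{\varphi(z_i)+\zeta\}\ \text{ in case (b)},\qquad 2d\tau[a+\tau^\lambda\{\varphi(z_i)+\zeta\}]\ \text{ in case (c)},$$

where $\zeta=O(d)+O(b/d)+o(1)$. Let $m$ be the average over $i$ of the relevant expression with $\zeta=0$. Choosing first $d$ and then $b$ small gives (11).

Now cut $J$ into equal pieces, of length at most $\eta\tau^\lambda s$ and at least $\min(|J|,\frac12\eta\tau^\lambda s)$. Here $\eta$ is a small constant depending on $\Lambda$ and $b$. When $\theta'-M_0=y$, we have $R_0=y-\Delta$, and the event $Y_0/y\in I$ is the event $W_0\in\{y/(y-\Delta)\}I$.

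The factor $y/(y-\Delta)$ equals $1+O(\Lambda\tau)$, and varies by $O(\Lambda\eta\tau^{1+\lambda})$ on a piece. So on each piece the event lies between events $W_0\in I'$ and $W_0\in I''$, where both intervals have centre within $b\tau$ of $x_i$ and half-length within $3b\tau^{1+\lambda}$ of $d\tau$.

Apply (A3) to these intervals and to $[-2,2]$. By (9), $\varepsilon/D=O(\tau)$ on each piece, with a constant depending on $\Lambda$. Hence the conditional probability of the event, given the piece, obeys the bound in (11) up to a factor $1+O(\tau)$ and an added term $O(\tau^2)$. We have $\tau=o(\tau^\lambda)$, and $\tau^2=o(\tau^\lambda m)$ because $\kappa-\lambda<2$. Averaging over the pieces completes the proof. $\square$

**PROOF OF THEOREM 1(i).** We attain each exponent in (2) and (4) separately.

By Lemma 1 and Chebyshev's inequality, $P(\theta-X_{(1)}>s)\le K/(ns^\alpha)$ for small $s$. So the sample maximum attains $n^{-1/\alpha}$.

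Next take $r\asymp n^{2\ell/(\alpha+2\ell)}$ and $s_r=(r/cn)^{1/\alpha}$, so that $s_r^\ell\asymp r^{-1/2}$. Lemma 1 and (A2) give $\theta-X_{(r)}=s_r\{1+O_p(r^{-1/2})\}$, and likewise with $2r$ in place of $r$. Therefore

$$X_{(r)}+\frac{X_{(r)}-X_{(2r)}}{2^{1/\alpha}-1}=\theta+O_p(s_rr^{-1/2})=\theta+O_p(n^{-(1+\ell)/(\alpha+2\ell)}).$$

These two arguments use only (A1) and (A2).

Now fix a singular point $w$. We construct a test between two values $\theta_1,\theta_2$ at a small distance $\delta$. Put $\tau=K_1\delta^{\ell/(1+\lambda+\ell)}$, and take $x_1,x_2$ from Lemma 2. Label the two values so that

$$s=x_2(\theta_2-\theta_1)/(x_1-x_2)$$

is positive. Then $s=|x_2|\delta/\tau$. Choose the constant $K_1$ so large that $C(3s)^\ell\le b\tau^{1+\lambda}$. By (4),

$$s^\beta\tau^\kappa\asymp\delta^{1/\rho(w)}.$$

Take $\theta'=\theta_1$, $J=(s,(1+\eta)s]$ and $I=[x_1-d\tau,\,x_1+d\tau]$. If $\theta=\theta_i$ and $y=s$, then $x_1y/(y-\Delta)$ equals $x_i$ exactly. If $|\theta-\theta_i|\le\eta\delta$ and $y\in J$, it differs from $x_i$ by $O(\eta\tau)$. So (10) holds when $\eta\in(0,1)$ is a small enough constant, and (9) holds for a suitable constant $\Lambda$.

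Declare $\theta_1$ the winner if $N(J,I)>mN(J)$, and $\theta_2$ otherwise. Write $p=p(J,I)$. The statistic $N(J,I)-mN(J)$ has mean $(p-m)EN(J)$ and variance at most $K(p+m)EN(J)$. Also $EN(J)\asymp ns^\beta$. Thus, if $|\theta-\theta_i|\le\eta\delta$, Lemma 2 gives

$$P(\theta_i\text{ loses})\le\frac{K(p+m)}{ns^\beta(p-m)^2}\le\frac K{ns^\beta m\tau^{2\lambda}}\le\frac K{n\delta^{1/\rho(w)}}. \tag{12}$$

Let $\delta_j=2^{-j}\delta_0$, where $\delta_0$ is a small constant, and start from $\tilde\theta_0=X_{(1)}$. At stage $j$, consider the points of the lattice $\frac14\eta\delta_j\mathbb Z$ within $2\delta_j$ of $\tilde\theta_j$. Let $\tilde\theta_{j+1}$ be the least of these which wins against all the others at distance at least $\delta_j/4$ from it. If there is none, put $\tilde\theta_{j+1}=\tilde\theta_j$. Stop when $\delta_j\le n^{-\rho(w)}$.

Call stage $j$ successful if the lattice point $\theta^\circ$ nearest to $\theta$ wins against every lattice point at a distance between $\delta_j/4$ and $4\delta_j$ from it. This involves a bounded number of tests between nonrandom points. By (12), the stage fails with probability at most $K/(n\delta_j^{1/\rho(w)})$.

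Suppose stage $j$ is successful and $|\tilde\theta_j-\theta|\le\delta_j$. Then $\theta^\circ$ qualifies, and every qualifying point is within $\delta_j/4$ of it. Hence $|\tilde\theta_{j+1}-\theta|\le\delta_{j+1}$. Whatever happens, the stages from $j$ onwards move the estimate by at most $4\delta_j$ in total. Summing a geometric series, the final estimate $\tilde\theta$ satisfies

$$P(|\tilde\theta-\theta|>5\delta_j)\le K/(n\delta_j^{1/\rho(w)})$$

for every $j$ up to the last. Thus $n^{-\rho(w)}$ is attainable. $\square$

**PROOF OF THEOREM 1(ii).** We construct two members of $\mathcal C$ with endpoints $0$ and $\delta$, and bound the Hellinger distance between them. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

*The two sequences.* Toss a fair coin at each integer, and mark $t$ if the outcomes at $t-2,t-1,t$ are $0,0,1$. Marks have frequency $\frac18$ and are at least three apart. Give each mark an independent cluster, which is empty, a single or a pair, each with probability $\frac13$.

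A pair sets $(T_t,T_{t+1})=(R(1-W),R(1+W))$, where $W\sim H$ and, independently, $P(R\le x)=x^\beta$ on $[0,1]$. A single sets $T_t$ equal to a continuous positive variable whose distribution function is $K_2x^\alpha-K_3x^\beta$ for small $x$. Here

$$K_3=\int\{(1-w)^{-\beta}+(1+w)^{-\beta}\}\,H(dw),\qquad K_2=2\beta K_3/\alpha.$$

All remaining $T_t$ are independent and uniform on $[1,2]$.

The sequence $(T_t)$ is stationary and finitely dependent, and $P(T_0\le x)=K_2x^\alpha/24$ for small $x$. Two successive values can both be small only if they form a pair. So $X_t=-T_t$ has endpoint $0$ and satisfies (A2) and (A3) without remainder.

For small $\delta$ put $s=\delta^{1/(1+\ell)}$. Let $g(x)=x$ for $x\le s$, let $g(x)=x+\delta$ for $x\ge2s$, and let $g$ be linear in between. The second sequence is

$$X_t'=\delta-g(T_t). \tag{13}$$

It has endpoint $\delta$ and the same copula as the first, and $X_t'=X_t$ whenever $T_t\ge2s$. Since $0\le g(x)-x\le x^{1+\ell}$, it satisfies (A1)–(A3) with a constant which does not depend on $\delta$.

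Each sample is the same function of at most $n+1$ independent clusters, recorded on the $X$ scale, and of auxiliary variables with a common law. If $h^2$ is the squared Hellinger distance between the two laws of one cluster, the total variation distance between the samples is at most $\{(n+1)h^2\}^{1/2}$.

*Singles.* The density of $-X$ is of order $x^{\alpha-1}$ and has logarithmic derivative $O(1/x)$. The densities of $-X$ and $-X'$ therefore have ratio $1+O(\delta/x)$ on $(\delta,2s)$, and they agree beyond $2s$. Both give mass $O(\delta^\alpha)$ to $x\le\delta$. Singles thus contribute at most

$$K\delta^\alpha+K\int_\delta^{Ks}(\delta/x)^2x^{\alpha-1}\,dx. \tag{14}$$

*Pairs.* Use coordinates $(R,W)$ about the endpoint $0$ for both laws. Since $H$ has compact support in $(-1,1)$, the laws agree on $\{R>Ks\}$. If $H$ has an atom $w$, we simply bound the contribution of pairs by the remaining mass, which is $O(s^\beta)=O(\delta^{1/\rho(w)})$.

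Suppose from now on that there are no atoms, and let $p_0,p_1$ be the planar densities of the two laws. Then $p_0$ is proportional to $R^{\beta-2}f(W)$. The region $R\le K\delta$ has mass $O(\delta^\beta)$ under both. Elsewhere put $\tau=\delta/R$. On $\{R\le Ks\}$, inverting (13) multiplies $R$ by $1+O(\tau)$, changes $W$ by $O(\tau)$, and has Jacobian $1+O(\tau)$. Consequently

$$|\sqrt{p_1}-\sqrt{p_0}|\le KR^{\beta/2-1}\Big\{\tau\sqrt{f(W)}+\sup_{|v|\le K_4\tau}\big|\sqrt{f(W+v)}-\sqrt{f(W)}\big|\Big\} \tag{15}$$

for a constant $K_4$. The area element is proportional to $R\,dR\,dW$.

Outside fixed neighbourhoods of $\Sigma$, the Cauchy–Schwarz inequality shows that the square of the expression in braces has integral $O(\tau^2)$ in $W$. As $\beta\ge\alpha$, this part is covered by (14).

Near $w\in\Sigma$, condition (5) bounds the angular integral over $|W-w|>v$, for any $v\ge2K_4\tau$, by

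$$K\tau^2+K\tau^2\int_v^\infty x^{\kappa-3}dx=O(\tau^2+\tau^2v^{\kappa-2}). \tag{16}$$

It remains to treat the band $|W-w|\le2K_4\tau$. In case (b), bound its contribution by its mass under the two laws. The band has $H$-measure $O(\tau^\kappa)$, and its inverse image under (13) lies in a band of the same form. In case (c), use (15), in which the expression in braces is $O(\tau^\lambda)$. This gives $O(\tau^{1+2\lambda})=O(\tau^\kappa)$. In either case the point $w$ contributes at most

$$K\int_\delta^{Ks}(\delta/x)^\kappa x^{\beta-1}\,dx. \tag{17}$$

*Cusps.* For a cusp we improve (17) by modifying $p_1$. Choose $v_0>0$ so that $[w-4v_0,w+4v_0]$ contains no other point of $\Sigma$ and $f\ge a/2$ there. Take these intervals disjoint for different cusps. Put

$$v(x)=v_0\min\{1,(x^{1+\ell}/\delta)^{1/\lambda}\},$$

and define $x_*$ by $v(x_*)=2K_4\delta/x_*$. Then $x_*\asymp\delta^{(1+\lambda)/(1+\lambda+\ell)}$. Replace $p_1$ by $p_0$ on the region $\{R\ge x_*,\ |W-w|\le v(R)\}$.

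Since $f'(w\pm x)=O(x^{\lambda-1})$, the total variation of this change has radial density at most

$$KR^{\beta-1}\tau\,v(R)^\lambda\le KR^{\beta+\ell-1}, \tag{18}$$

and the change vanishes for $R>Ks$. The total mass changes by $O(s^{\beta+\ell})$. We compensate by altering the probability of an empty cluster. This adds $O(s^{2\beta+2\ell})$ to $h^2$, which is covered by (14).

The modified sequence is still finitely dependent, and (18) shows that it satisfies (A2). To check (A3), take coordinates about its true endpoint $\delta$. These add $\delta$ to $R$, and for small $\delta$ the modified region lies in $|W-w|\le2v_0$. By (18), the normalized probability in (A3), at outer radius $x$, changes by at most $KDx^\ell$.

If $|I|\ge v_0$, the term $\varepsilon|I^\varepsilon|$ absorbs this change when $C$ is increased. If $|I|<v_0$ and $I$ meets the modified region, then $f\ge a/2$ on a neighbourhood of $I$. Increasing $\varepsilon$ to $\varepsilon'\ge2\varepsilon$ then raises $H(I^\varepsilon)$ by at least $a(\varepsilon'-\varepsilon)$. It lowers $H(I_\varepsilon)$ by at least as much, unless $I_{\varepsilon'}$ is empty. The lower inequality in (A3) is trivial if $I_{\varepsilon'}$ is empty or $D\le\varepsilon'$, and otherwise $D-\varepsilon\ge D/2$. So again the change is absorbed by increasing $C$.

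By (16), the contribution (17) of the cusp may now be replaced by

$$K\int_\delta^{x_*}(\delta/x)^\kappa x^{\beta-1}dx+K\int_{x_*}^{Ks}(\delta/x)^2v(x)^{\kappa-2}x^{\beta-1}dx. \tag{19}$$

*Conclusion.* In (14), (17) and (19), the part of the range between $s$ and $Ks$ affects only the constants. On each remaining range, $x$ times the integrand is a multiple of a power of $x$. The integral is therefore at most a constant times the larger of the two end values of this function, with an extra factor $\log(1/\delta)$ if the power is zero. The end values are of orders

$$\delta^\alpha,\quad \delta^{(\alpha+2\ell)/(1+\ell)},\quad \delta^\beta,\quad \delta^{(\beta+2\ell)/(1+\ell)},\quad \delta^{1/\rho(w)}.$$

Every range has one of the first four at one of its ends, and these four are $O(\delta^{1/\rho_0})$. Hence

$$h^2\le K\{\delta^{1/\rho}+\delta^{1/\rho_0}\log(1/\delta)\}.$$

Take $\delta=2\eta n^{-\rho}$ if $\rho>\rho_0$, and $\delta=2\eta(n\log n)^{-\rho}$ otherwise. For small $\eta$ and large $n$, the two samples are within $\frac13$ in total variation. Any estimator then errs by at least $\delta/2$ with probability at least $\frac13$ under one of them. The copula was altered only at cusps, which gives the last assertion. $\square$

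**PROOF OF THEOREM 2.** For (i), put $T_t=(1-U_t)^{1/\alpha}$ and compare $-T_t$ with (13). Both sequences belong to $\mathcal F(U)$. The samples coincide unless some $T_t<2s$, an event of probability at most $n(2s)^\alpha$. Choose $s$ to make this bound equal to $\frac13$. The endpoints then differ by $s^{1+\ell}\asymp n^{-(1+\ell)/\alpha}$.

In (ii), attainability was shown at the start of the proof of Theorem 1(i). For independent data, the same two margins have squared Hellinger distance bounded by (14). This is $O(\delta^{1/\rho_0})$ for $\alpha\ne2$ and $O\{\delta^2\log(1/\delta)\}$ for $\alpha=2$, and the lower bounds follow as before.

For (iii), take $\beta=\alpha$ and choose $\kappa\in[0,2)$ with $\rho=(1+\ell)/(\alpha+\kappa\ell)$. If $\kappa=0$, let $H$ be the unit mass at $\frac14$. Otherwise give $H$ a density proportional to $(w-\frac14)^{\kappa-1}(\frac12-w)^2$ on $(\frac14,\frac12)$. Let $(T_t)$ be the sequence in the proof of Theorem 1(ii), with marginal distribution function $G$, and put $U_t=1-G(T_t)$. That proof supplies the lower bound.

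For any $F$ satisfying (A2), and small $T_t$, the distance $\theta-F^{-1}(U_t)$ is a constant multiple of $T_t\{1+O(T_t^\ell)\}$. The multiple is bounded away from zero and infinity. So $\mathcal F(U)$ is contained in a class $\mathcal C$ with this $H$ and a larger constant, and Theorem 1(i) applies. $\square$

**PROOF OF THEOREM 3.** Take $l=\ell$ throughout. The tests at points of $\mathbb G$ within unit distance of $\theta$ involve $\exp\{O(L^2)\}$ counts. By Lemma 1, with probability tending to one uniformly over $\mathcal C$, all these counts satisfy

$$|N^{1/2}-(EN)^{1/2}|\le KL^3, \tag{20}$$

and also $\theta-X_{(1)}\le\frac12e^{-\sqrt L}$. We work on this event, with $n$ large. For any cell with $N(J)>L^8$, (20) gives

$$|\hat p(J,I)^{1/2}-p(J,I)^{1/2}|\le KL^3N(J)^{-1/2}, \tag{21}$$

and the same holds with $I^\omega$ in place of $I$.

*A nearest lattice point is accepted.* Let $\theta'$ be such a point. It is a candidate. We need consider only scales with $\omega<1$, and at these scales $s$ is small. Put $\varepsilon=C(3s)^\ell=O(\omega/L^2)$. Then $|\theta'-\theta|/s\le ne^{-L^2}=o(\varepsilon)$.

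By (A2), $EN_i=nc(2^{-i}s)^\alpha\{1+O(\varepsilon)\}$. These three means are of the same order. So by (20) the left side of (7) is $O(\varepsilon N_0^{1/2}+L^3)$, and (7) holds.

On a cell we have $D\asymp1/L$, and (A3) gives

$$p(J,I)\le(1+KL\varepsilon)H(I^{2\varepsilon})+KL\varepsilon|I^\omega|,$$

$$p(J',I^\omega)\ge(1-KL\varepsilon)H(I^{2\varepsilon})-KL\varepsilon|I^\omega|.$$

Since $L\varepsilon=o(\omega)$, it follows that $p(J,I)\le(1+\omega)p(J',I^\omega)+\omega|I^\omega|$. Together with (21) this gives (8).

*Distant candidates are rejected.* Let $\Delta=\theta'-\theta$ satisfy

$$L^Bn^{-\rho^*}<|\Delta|\le2e^{-\sqrt L}.$$

The upper inequality holds for every candidate. It makes $|\Delta|$ smaller than any fixed negative power of $L$.

Suppose first that $\rho^*=\rho_0$. If $\rho_0=1/\alpha$, choose a dyadic $s\asymp L|\Delta|$. Otherwise choose a dyadic $s$ with $|\Delta|/s\asymp L^3s^\ell$. In both cases $\tau=|\Delta|/s$ tends to zero and $\omega=o(\tau)$. If $B$ is large, then $ns^\alpha\tau^2\ge L^{10}$, which also shows that $s\ge1/n$. Now $EN_i=nc(2^{-i}s-\Delta)^\alpha\{1+O(s^\ell)\}$, and

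$$(s-\Delta)(s/4-\Delta)=(s/2-\Delta)^2-s\Delta/4 .$$

Hence the left side of (7) is at least $K^{-1}\tau(ns^\alpha)^{1/2}-KL^3$, which exceeds the right side.

Suppose next that $\rho^*=\rho(w)$. Choose a dyadic $s$ such that

$$\tau=\frac{|w\Delta|}{6s}\quad\text{satisfies}\quad\tau^{1+\lambda}\asymp L^3s^\ell.$$

Then $s$ and $\tau$ tend to zero, and $\omega=o(\tau^{1+\lambda})$. For large $B$,

$$ns^\beta\tau^\kappa\ge K^{-1}L^{-3\beta}n|\Delta|^{1/\rho(w)}\ge L^{10}. \tag{22}$$

In particular $s\ge1/n$.

Put $\phi(y)=y/(y-\Delta)$. As $y$ and $y'$ range over $(s,2s]$, the ratio $\phi(y)/\phi(y')$ takes every value within $|\Delta|/(3s)$ of $1$. With $x_1,x_2$ as in Lemma 2, we have $|x_1/x_2-1|\le2\tau/|w|=|\Delta|/(3s)$. So there are $y$, $y'$ and $u$ with

$$u\phi(y)=x_1,\qquad u\phi(y')=x_2.$$

In other words, one ray from the false endpoint passes through both strips of Lemma 2.

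Let $J$ and $J'$ be the cells containing $y$ and $y'$. Let $I$ be $[u-d\tau,u+d\tau]$, with its ends rounded to $\mathbb G$. On a cell, $\phi$ varies by $O(\tau/L)$. Conditions (9) and (10) therefore hold for $(J,I)$ with $i=1$, and for $(J',I^\omega)$ with $i=2$. Lemma 2 gives

$$p(J,I)\ge(1+b\tau^\lambda)m,\qquad p(J',I^\omega)\le(1-b\tau^\lambda)m .$$

Moreover $\omega=o(\tau^\lambda)$ and $\omega|I^\omega|=o(\tau^{2+\lambda})=o(\tau^\lambda m)$. Consequently

$$p(J,I)^{1/2}-\{(1+\omega)p(J',I^\omega)+\omega|I^\omega|\}^{1/2}\ge K^{-1}\tau^\lambda m^{1/2}\asymp\tau^{\kappa/2}.$$

By (20) and (22), $N_*\asymp ns^\beta/L$, $N_*>L^8$ and $L^4N_*^{-1/2}=o(\tau^{\kappa/2})$. In view of (21), inequality (8) fails.

This proves the assertions about $\Theta_\ell$. Since $\Theta_\ell$ is nonempty and the sets are nested, $\hat\theta\in\Theta_\ell$. $\square$

**PROOF OF THEOREM 4.** Theorem 3 gives $\Delta=\hat\theta-\theta=o_p(n^{-\rho_0})$. By (A2) and the union bound, $1/\min_tS_t=O_p(n^{1/\alpha})$, so $\Delta/\min_tS_t\to0$ in probability. Thus, with probability tending to one,

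$$|\hat\nu(\hat\theta)-\hat\nu(\theta)|\le\frac{4|\Delta|}r\sum_{j=1}^{r}\frac1{\theta-X_{(j)}} .$$

Put $s_r=(r/cn)^{1/\alpha}$. Lemma 1 shows that $\theta-X_{(r)}\le2s_r$ with probability tending to one. By (A2), the sum $\sum_tS_t^{-1}1(S_t\le2s_r)$ has mean $O(r/s_r)$. The displayed difference is therefore $O_p(|\Delta|/s_r)$.

Since $\alpha>2$, the quantity $s_rr^{-1/2}$ decreases in $r$, and it is at least $n^{-\rho_0}/K$ in the stated range. Hence $|\Delta|/s_r=o_p(r^{-1/2})$. $\square$
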